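# A Max-Flow Min-Cut Theorem for Instationary Gas Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-stage gas flow is a sequence of $k$ stationary gas flows with bounded pressures. With one or two stages, the throughput of an $n$-node network can fall short of its classical minimum cut by a factor of order $\sqrt n$. We prove that 64 stages come within a polylogarithmic factor of the minimum cut, in every network and for all supplies and demands. With polylogarithmically many stages, the worst-case gap is $\Theta(\log n)$, and the best throughput can be approximated within a factor of 17. For every $k\ge3$, there is no polynomial-time approximation scheme unless P = NP, even for a single source and sink.

*Keywords:* gas transport network, instationary gas flow, max-flow min-cut theorem, approximation algorithm, hardness of approximation

## 1. Introduction

Groß, Pfetsch, and Skutella [1] proposed $k$-stage gas flows as a model for understanding how time-varying gas transport differs from the steady state. They proved that a second stage does not help to send gas from one source to one sink, that a third stage can turn a long path into a pump, and that two-stage flows with many terminals are NP-hard. Their work leaves two basic questions: how much can a general network carry under instationary operation, and can a good schedule be computed?

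We show that the first question is answered, up to a polylogarithmic factor, by the classical minimum cut. The resistances are fixed and no pipe can be closed, yet a number of stages independent of the network is enough. After recalling the model in Sect. 2, we prove this in Sect. 3. Sect. 4 gives a logarithmic gap and a constant-factor approximation when more stages are available. The example in Sect. 5 shows that the logarithm is necessary. In Sect. 6 we prove that the single-source, single-sink problem becomes hard at three stages.

## 2. Stationary and $k$-Stage Gas Flows

Let $G=(V,A)$ be a connected network with $n\geq 2$ nodes, resistances $\beta_a>0$, and node potentials (squared pressures) restricted to $[\pi_{\min},\pi_{\max}]$. We rescale this interval to $[0,1]$. By Weymouth's equation, potentials $\pi$ then induce the *stationary gas flow*
$$x_a=c_a\,f(\pi_u-\pi_v)\quad\text{for }a=(u,v),\qquad f(\sigma):=\operatorname{sgn}(\sigma)\sqrt{|\sigma|}.$$
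Here $c_a:=\sqrt{(\pi_{\max}-\pi_{\min})/\beta_a}$ is the *capacity* of $a$. The flow is *feasible* if $\pi\in[0,1]^V$. Arc directions only fix signs, and we merge parallel arcs by adding their capacities. Let $U$ be the ratio of the largest to the smallest capacity. Throughout, *polylog* means $(\log_2 2nU)^{O(1)}$.

The *balance* of a flow is its vector of net outflows. A feasible *$k$-stage gas flow* [1] consists of $k$ feasible stationary gas flows, and its balance is the sum of their balances. Nodes may thus buffer or borrow gas between stages. For $b\neq0$ with $\sum_vb_v=0$, the *throughput per stage* is
$$\lambda_k(b):=\max\{\lambda:\text{ some feasible $k$-stage gas flow has balance }k\lambda b\},$$
and $\lambda_\infty(b):=\sup_k\lambda_k(b)$. Multiplying potentials by $\theta^2$ multiplies flows by $\theta\geq 0$, so every value in $[0,\lambda_k(b)]$ is attained. The *maximum $k$-stage gas $s$-$t$-flow problem* is the case $b=\mathbf 1_s-\mathbf 1_t$.

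Let $\|b\|$ be the least congestion $\max_a|x_a|/c_a$ of a classical flow with balance $b$. This is a norm. By the classical max-flow min-cut theorem,
$$\lambda_k(b)\le\lambda_{\rm cut}(b):=\frac1{\|b\|}=\min_{S\subset V}\frac{c(\delta(S))}{|b(S)|}.$$
For a set $H$ of capacitated arcs and $y\in\mathbb R^V$, put $T_H(y):=\sum_{uv\in H}c_{uv}|y_u-y_v|$, and let $T:=T_A$. Then
$$\langle b,y\rangle\le\|b\|\,T(y).\tag{1}$$
Inequalities between functions of $y$ are meant to hold for all $y$. We write $L_H$ for the Laplacian of $H$ weighted by capacities.

For one or two stages the cut bound is poor. On an $s$-$t$-path with unit capacities, $\lambda_{\rm cut}=1$ but $\lambda_1=\lambda_2=1/\sqrt{n-1}$ [1, Sect. 4]. Börner et al. [2] show that every long sequence of disjoint cuts imposes such a bound on stationary flows. Three stages overcome this obstacle on certain paths [1, Sect. 5]. We know of no earlier result of this kind for general networks. Algorithms that build maximum flows from electrical flows [3] change the resistances between rounds, which is impossible here.

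As in [1], algorithms compute real numbers to any prescribed precision. Running times are polynomial in the input size, in $k$, and in the number of digits.

## 3. Gas Flows with 64 Stages

Our main result is the following.

**Theorem 1.** *For every network, every $b$, and every $k\ge64$,*
$$\lambda_k(b)\ge\lambda_{\rm cut}(b)/\mathrm{polylog}.$$
*A flow attaining this bound can be computed in randomized polynomial time.*

We first show that eight stages let every node push flow to a selected group of neighbours, with almost no effect on its other arcs. The main work is to prove that eight groups per node suffice.

### 3.1. Pushing along a pattern

A *pattern* with $q$ colours gives each node $v$ one of two *sides*, a *colour* $\chi(v)$, and an *aim* $\tau(v)$, where $\chi(v),\tau(v)\in\{1,\dots,q\}$. Let $N(v)$ be the set of neighbours $u$ of $v$ on the other side with $\chi(u)=\tau(v)$. Define
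$$\ell_v(y):=\sum_{u\in N(v)}c_{uv}(y_v-y_u),\qquad R(y):=\sum_v|\ell_v(y)|.$$
Viewed as a vector, $\ell_v$ is the balance of the flow that saturates all arcs from $v$ to $N(v)$.

**Lemma 2.** *Fix a pattern and $0<\eta\le1/\sqrt{2q}$. For every $z\in[-\eta,\eta]^V$ there are eight stationary gas flows, each with potential range at most 4, of total balance $\sum_vz_v\ell_v+E(z)$. Here $E(0)=0$ and*
$$\|E(z)-E(z')\|\le6\eta\sqrt q\,\|z-z'\|_\infty.$$

*Proof.* We use four stages for each side $S$. For $v\in S$, set $g_v:=\tau(v)/q$, $h_v:=z_v|z_v|$, and $e_v:=2$. For $v\notin S$, set $g_v:=\chi(v)/q$ and $h_v:=e_v:=0$. The four potentials are
$$g+h,\qquad -g,\qquad g+e,\qquad -(g+e+h).$$
On an arc within one side, the first and fourth flows cancel, and so do the second and third. Consider an arc from $v\in S$ to $u\notin S$, and let $\sigma:=g_v-g_u$. Its total flow is $c_{uv}$ times
$$\bigl[f(\sigma+h_v)-f(\sigma)\bigr]-\bigl[f(\sigma+2+h_v)-f(\sigma+2)\bigr].$$
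If $u\in N(v)$, then $\sigma=0$ and the first bracket equals $z_v$. In every other bracket, the arguments of $f$ have absolute value at least $1/(2q)$. Such a bracket vanishes at $z_v=0$ and has Lipschitz constant at most $\eta\sqrt{2q}$ in $z_v$. Over both sides, each arc has at most four such brackets. ∎

**Lemma 3.** *There are eight patterns with polylog colours whose functions $R_1,\dots,R_8$ satisfy $T\le P\,(R_1+\dots+R_8)$ for a polylog number $P\geq1$. They can be found in randomized polynomial time.*

We prove Lemma 3 in Sects. 3.2–3.4.

*Proof of Theorem 1.* For $z\in\mathbb R^{8\times V}$, let $Mz:=\sum_{i,v}z^i_v\ell^i_v$. The image of the unit cube $\{\|z\|_\infty\le1\}$ under $M$ has support function $\sum_iR_i$. By (1) and Lemma 3, every zero-sum vector $r$ therefore equals $Mz$ for some $z$ with $\|z\|_\infty\le P\|r\|$. Such a $z$ is found by linear programming.

Let $q$ bound the numbers of colours, and set $\eta:=1/(96P\sqrt q)$. For $\|z\|_\infty\le\eta$, Lemma 2 gives 64 stages of balance $Mz+E(z)$, where $E$ has Lipschitz constant at most $48\eta\sqrt q=1/(2P)$.

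We remove the error by the usual iteration from the open mapping theorem. Scale $b$ so that $\|b\|=\eta/(2P)$, and start with $z_0:=0$. Given $z_j$, let $r_j:=b-Mz_j-E(z_j)$, and choose $z_{j+1}$ with
$$M(z_{j+1}-z_j)=r_j,\qquad\|z_{j+1}-z_j\|_\infty\le P\|r_j\|.$$
Then $r_{j+1}=E(z_j)-E(z_{j+1})$. By induction, $\|r_j\|\le2^{-j}\|b\|$ and $\|z_j\|_\infty\le2P\|b\|=\eta$. The limit has balance exactly $b$.

Dividing the potentials by 4 and translating them makes all stages feasible and halves the flow. Hence $\lambda_{64}\ge\eta\lambda_{\rm cut}/(256P)$. For larger $k$, repeat the schedule $\lfloor k/64\rfloor$ times and leave the other stages idle. This loses at most a factor of 2. ∎

### 3.2. Forests and clusters

We use two standard tools.

*Expander decomposition* (repeated spectral cuts; see [4]). Given an unweighted graph, node weights with $\max\{1,\deg v\}\le d_v\le n$, and $0<\eta<1$, one can partition the nodes in polynomial time as follows. At most $\eta\,d(V)$ edges join different parts. In each part $Y$, every $S\subset Y$ sends at least $\varphi\min\{d(S),d(Y\setminus S)\}$ edges to $Y\setminus S$, where $\varphi=\Omega(\eta^2/\log^2n)$.

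*Matrix Chernoff bound* [5]. Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $r$, and let $0<\delta<1$. With probability at least $1-me^{-\delta^2\mu/(3r)}$, we have $Y\preceq(1+\delta)\mu I$ if $\mathbb EY\preceq\mu I$. The same probability bound holds for $Y\succeq(1-\delta)\mu I$ if $\mathbb EY\succeq\mu I$.

Call a graph *$D$-sparse* if it has an orientation with out-degrees at most $D$. Such a graph has an acyclic orientation with out-degrees at most $2D$, and a proper colouring with $2D+1$ colours. The next lemma adapts Koutis's spanner-based sparsification [6], using the greedy spanner of [7].

**Lemma 4.** *Every $D$-sparse capacitated graph $F$ on $m$ nodes contains three forests $H_1,H_2,H_3$ with $T_F\le O(D\log^2m)\sum_iT_{H_i}$.*

*Proof.* Let $g:=2\lceil\log_2m\rceil$. Scan the arcs by non-increasing capacity. Add an arc to $H$ unless $H$ already joins its ends by a path with at most $g$ arcs. Then $H$ has girth greater than $g$, so it has no subgraph of minimum degree three. It is therefore the union of two forests $H_1,H_2$. Every other arc $a$ satisfies $L_a\preceq gL_H$ by Cauchy–Schwarz.

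Orient the other arcs acyclically with out-degrees at most $2D$. Each node independently picks at most one outgoing arc, each with probability $1/(2D)$. The picked arcs form a forest $H_3$.

For an integer $K$, consider $Y:=KL_H+2DL_{H_3}$. It is the sum of $K$ copies of $L_H$ and one independent term per node, and every term is at most $(2Dg/K)\,\mathbb EY$. For a suitable $K=O(Dg\log m)$, the matrix Chernoff bound, applied after normalizing by $\mathbb EY$, gives $Y\succeq\frac12\mathbb EY\succeq\frac12L_F$ with high probability. Evaluate this at the indicator vectors of the level sets of $y$ and integrate. ∎

A *class* consists of all arcs with capacities in $[w,2w)$, for a power of two $w$. An *expander* is a subgraph $X$ whose arcs lie in one class $[w_X,2w_X)$ and whose unweighted conductance is at least $\varphi$. The value $\varphi$ is fixed in Lemma 5. With $d_X(v):=w_X\deg_X(v)$,
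$$\tfrac12T_X(y)\le\min_m\sum_vd_X(v)|y_v-m|\le T_X(y)/\varphi.\tag{2}$$
The first bound is the triangle inequality. The second follows by taking a weighted median for $m$ and integrating over level sets. Consequently, if $B$ is a multiset of arcs of $X$, and each node $v$ meets at most $\delta\deg_X(v)$ of them, then
$$T_B\le2\delta\,T_X/\varphi.\tag{3}$$

**Lemma 5.** *There are polylog numbers $J$ and $1/\varphi$ such that, for all $\Delta\ge1$ and $0<\varepsilon<1$, the arcs can be partitioned into a set $F$ and bipartite expanders, called clusters, with the following properties.*

*(a) $F$ is $(\Delta\cdot\mathrm{polylog})$-sparse.*

*(b) Every cluster has minimum degree at least $\Delta$, and every node lies in at most $J$ clusters.*

*(c) The clusters are coloured with $\mathrm{polylog}/\varepsilon$ colours, and clusters of equal colour are node-disjoint. The set $B$ of all arcs of $G$ that join two different clusters of equal colour satisfies $T_B\le\varepsilon T$.*

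*Proof.* Let $\varphi_1$ be the expansion guaranteed for $\eta=1/8$. Set $\eta_2:=\varphi_1/64$, and let $\varphi\leq\varphi_1$ be the expansion guaranteed for $\eta_2$.

First apply expander decomposition to each class, with $d=\deg$ and $\eta=1/8$, and repeat on the uncovered arcs. This partitions $A$ into *reference expanders*. Both this procedure and the one below take $O(\log n)$ rounds per class. Let $J$ bound the total number of rounds of either procedure, and set $\delta:=\varepsilon\varphi/(2J)$.

Now start again with all arcs uncovered. A round for one class has four steps.

1. While some node meets at least one but fewer than $2\Delta/\varphi$ uncovered arcs of the class, move these arcs to $F$, directed away from that node. This happens at most once per node and class, which proves (a).

2. By local search, find a bipartite subgraph $H$ of the remaining arcs that keeps at least half of them at each node. Ignore isolated nodes, and let $d:=\deg_H\ge\Delta/\varphi$. Decompose $H$ into *parts* with $\eta=1/8$. At most $|H|/4$ arcs are cut.

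3. Colour the parts independently and uniformly with $q:=\lceil2J/(\delta\eta_2)\rceil$ new colours. Call a node $v$ *bad* if, for some reference expander $Z$, more than $\delta\deg_Z(v)$ of its $Z$-neighbours lie in other parts of its own colour. By Markov's inequality, this has probability at most $J/(q\delta)\le\eta_2/2$. Repeat the colouring until the bad nodes have total weight at most $\eta_2d(V)$.

4. Within each part, ignore the arcs at bad nodes and decompose again, with the same weights $d$ and with $\eta_2$. Keep only the heaviest piece of each part. The kept pieces with more than one node become clusters and inherit their colours.

At most $2\eta_2d(V)$ arcs of $H$ join different pieces of the same part. A discarded piece $Q$ has at most half the weight of its part, so it meets at least $\varphi_1d(Q)$ of these arcs. The discarded pieces thus have total weight at most $4\eta_2d(V)/\varphi_1=|H|/8$. The clusters therefore cover at least $5|H|/8$ arcs, which bounds the number of rounds.

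Each cluster has conductance at least $\varphi$ and minimum degree at least $\varphi\cdot\Delta/\varphi$. This proves (b). Being connected, it contains no bad node. Applying (3) to every reference expander shows that each round contributes at most $2\delta T/\varphi$ to $T_B$. This proves (c). ∎

The next lemma allows a cluster to operate on a small sample of its nodes. Its last step is a mixing argument of the kind used for electrical routing on expanders [8, 9].

**Lemma 6.** *Let $X$ be an expander of minimum degree at least $\Delta:=(2\log_2 2n/(\rho\varphi))^C$, where $C$ is a sufficiently large constant. Let $S$ contain each node of $X$ independently with probability $\rho$. With probability at least $1-(2n)^{-5}$, the following hold.*

*(a) Every node $v$ has at least $\frac\rho2\deg_X(v)$ of its $X$-neighbours in $S$.*

*(b) For every $W$ with $S\subseteq W\subseteq V(X)$ and every subgraph $K\supseteq X[W]$ of $G$ on $W$,*
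$$\min_m\sum_{v\in W}d_X(v)|y_v-m|\le O\Bigl(\frac{\log n}{\rho^2\varphi^2}\Bigr)\|L_Ky\|_1.$$

*Proof.* Scale so that $w_X=1$, and write $d:=\deg_X$ and $D:=\operatorname{diag}(d)$. Let $Q$ be the normalized unweighted adjacency matrix of $X$. By Cheeger's inequality, its second largest eigenvalue is at most $1-\gamma$, where $\gamma:=\varphi^2/2$. Obtain $Q_+$ from $Q$ by replacing the largest eigenvalue and all negative eigenvalues by zero. Then
$$(Q_+)_{vv}\le\|Q\mathbf 1_v\|_2\le\Delta^{-1/2}.$$

The principal submatrix of $Q_+$ on $S$ has the same norm as $\sum_{v\in S}a_va_v^\top$, where the $a_v$ are the columns of $Q_+^{1/2}$. This sum has expectation $\rho Q_+$, and $\|a_v\|_2^2\le\Delta^{-1/2}$. By the matrix and scalar Chernoff bounds, with the stated probability its norm is at most $\rho(1-\gamma/2)$, and every node $v$ has at least $\rho(1-\gamma/4)d_v$ neighbours in $S$. This proves (a).

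Let $z\in\mathbb R^W$ satisfy $\sum_{v\in S}d_vz_v=0$, and put $\mathcal E:=z^\top L_Kz$. The vector $D^{1/2}z$, restricted to $S$ and extended by zero, is orthogonal to the top eigenvector of $Q$. The two bounds just obtained give
$$\mathcal E\ge\sum_{uv\in X[S]}(z_u-z_v)^2\ge\frac{\rho\gamma}4\sum_{v\in S}d_vz_v^2.$$
Sum the inequality $z_v^2\le2(z_v-z_u)^2+2z_u^2$ over all $v\in W$ and all their $X$-neighbours $u\in S$. This yields
$$\frac\rho2\sum_{v\in W}d_vz_v^2\le4\mathcal E+\frac8{\rho\gamma}\mathcal E.$$
Hence $D^{-1}L_K$ has spectral gap at least $\kappa:=\rho^2\gamma/24$ on $W$.

Write $|y|:=\sum_{v\in W}d_v|y_v|$, and shift $y$ to have weighted mean zero on $W$. Let $y(t):=\exp(-tD^{-1}L_K)y$. This reversible Markov semigroup does not increase $|\cdot|$, so $|y'(t)|\le\|L_Ky\|_1$. The spectral gap and $d(W)\le n^2$ give $|y(t)|\le ne^{-\kappa t}|y|$. At $t=\ln(2n)/\kappa$, we obtain $|y|\le\frac12|y|+t\|L_Ky\|_1$. ∎

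### 3.3. A pattern for a forest

We would like each node of a forest to push to its parent alone. Few colours cannot always separate the parent from the other neighbours, but they can make the collisions harmless.

**Lemma 7.** *Let $H\subseteq G$ be a forest, and let $1/\varepsilon$ be polylog. There is a pattern with polylog colours such that $T_H\le R+\varepsilon T$.*

*Proof.* Root $H$, treating nodes outside $H$ as roots, and write $\bar v$ for the parent of $v$. Sides are given by the parity of the depth. Each non-root node has aim $\tau(v):=\chi(\bar v)$, and the aims of roots are arbitrary.

Let $\delta:=\varepsilon\varphi/5$. Apply Lemma 5(a,b), with $\Delta$ a large multiple of $\delta^{-1}\log n$, and orient $F$ with out-degrees at most $D=\mathrm{polylog}$. We impose three conditions on $\chi$. Each is preserved when the colouring is refined, so we may satisfy them separately and take the product colouring.

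(i) *If $F$ has an arc directed from $u$ to a non-root $v$, and $u\ne\bar v$, then $\chi(u)\ne\chi(\bar v)$.*

These constraints form a $D$-sparse graph, so $2D+1$ colours suffice.

(ii) *For a cluster $X$, consider the pairs $(v,u)$ with $uv\in X$, $u\ne\bar v$, and $\chi(u)=\chi(\bar v)$. Each node $w$ occurs at most $\delta\deg_X(w)$ times in each position.*

A random colouring with $\lceil2/\delta\rceil$ colours handles the first position, by Chernoff's bound. For the second we use the two-pass colouring of Kreutzer et al. [10]. Let $u$ give each node $p\neq u$ the weight
$$\sum_{X\ni u}\frac{|\{v:uv\in X,\ \bar v=p\}|}{\deg_X(u)}.$$
These weights sum to at most $J$. Colour the nodes greedily in a fixed order with $\lceil2J/\delta\rceil$ colours, so that the earlier nodes of $u$'s colour have weight at most $\delta/2$. Do the same in the reverse order, and take the product.

For the last condition, define a graph $\Gamma$. For each arc of $F$ directed from a non-root $v$ to some $u\ne\bar v$, it has an arc $u\bar v$ of capacity $\min\{c_{uv},c_{v\bar v}\}$. The triangle inequality gives $T_\Gamma\le(D+1)T$.

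(iii) *The set $\Gamma_0$ of monochromatic arcs of $\Gamma$ satisfies $T_{\Gamma_0}\le\delta T$.*

After merging parallel arcs, $\Gamma$ has capacity ratio at most $2nU$. Apply Lemma 5 to $\Gamma$ with a sufficiently large polylog minimum degree, and colour the sparse part properly. Refine by a random colouring with polylog colours. At every node of every cluster, the fraction of monochromatic arcs is then below any prescribed value $1/\mathrm{polylog}$, with high probability. By (3), we can achieve $T_{\Gamma_0}\le\delta T_\Gamma/(D+1)$.

Now fix a non-root $v$. Let $O$ consist of $\bar v$ and all $u\in N(v)$ with $uv\in F$. By (i), the arcs to $O\setminus\{\bar v\}$ are directed away from $v$. With $C:=\sum_{u\in O}c_{uv}$,
$$C(y_v-y_{\bar v})=\ell_v(y)-\sum_{u\in N(v)\setminus O}c_{uv}(y_v-y_u)-\sum_{u\in O}c_{uv}(y_{\bar v}-y_u).$$
Multiply by $c_{v\bar v}/C\le1$, take absolute values, and sum over $v$. By (ii) and (3), the first sum contributes at most $4\delta T/\varphi$. For $u\in O$ we have $c_{v\bar v}c_{uv}/C\le\min\{c_{uv},c_{v\bar v}\}$, so the second sum contributes at most $T_{\Gamma_0}$. Thus $T_H\le R+5\delta T/\varphi$. ∎

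### 3.4. Eight patterns suffice

A node may lie in $J$ clusters, but it will serve at most five of them.

*Proof of Lemma 3.* Set $\rho:=1/(10J)$, and take $\Delta$ from Lemma 6. Apply Lemma 5 with a value $\varepsilon$ to be chosen below.

Let $I$ be the incidence graph of nodes and clusters, with capacity $d_X(v)$ on the arc $vX$. It is $J$-sparse. Take three forests in $I$ from Lemma 4 and root them. Each node then has at most three *parent clusters*, and each cluster has at most three *parent nodes*.

*Five patterns for the clusters.* Each node $v$ independently picks at most one pair $(X,\{i,j\})$, where $X\ni v$ and $1\le i<j\le5$. Each pair is picked with probability $\rho$. The node *joins* $X$ in patterns $i$ and $j$. It uses the other patterns to join its parent clusters, one per pattern.

A node that joins $X$ takes its side from the bipartition of $X$. Its colour and its aim are both the colour of $X$. Nodes that join nothing receive an extra colour.

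Let $W_{X,i}$ be the set of nodes that join $X$ in pattern $i$. Let $K_{X,i}$ consist of all arcs of $G$ inside $W_{X,i}$ that cross the bipartition of $X$. For $v\in W_{X,i}$, the form $\ell^i_v(y)$ equals $(L_{K_{X,i}}y)_v$ plus terms from arcs in $B$. Therefore
$$\sum_X\|L_{K_{X,i}}y\|_1\le R_i(y)+2T_B(y).\tag{4}$$

With high probability, Lemma 6 applies, for every pair $(X,\{i,j\})$, to the sample of nodes that picked it. Fix $y$. Part (b) gives numbers $m_{X,i}$ with
$$e_{X,i}:=\sum_{v\in W_{X,i}}d_X(v)|y_v-m_{X,i}|\le\mathrm{polylog}\cdot\|L_{K_{X,i}}y\|_1.$$
Summing part (a) over all nodes shows that each sample has $d_X$-weight at least $\frac\rho2d_X(V(X))$. For $i\ne1$, the intersection $W_{X,1}\cap W_{X,i}$ contains such a sample. Hence
$$d_X(V(X))\,|m_{X,i}-m_{X,1}|\le\tfrac2\rho(e_{X,1}+e_{X,i}).$$
Setting $m_X:=m_{X,1}$ and using (4), we get
$$\Sigma:=\sum_{X,i}\sum_{v\in W_{X,i}}d_X(v)|y_v-m_X|\le\mathrm{polylog}\cdot\Bigl(\sum_{i=1}^5R_i+T_B\Bigr).$$

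Extend $y$ to the nodes of $I$ by the values $m_X$. By (2), $\sum_XT_X\le2T_I$. By Lemma 4, it suffices to bound the terms $d_X(v)|y_v-m_X|$ on the three forests.

If $X$ is a parent of $v$, the term occurs in $\Sigma$. If $v$ is a parent of $X$, Lemma 6(a) gives
$$d_X(v)|y_v-m_X|\le\frac2\rho\sum_uw_X\bigl(|y_v-y_u|+|y_u-m_X|\bigr),$$
where $u$ ranges over the $X$-neighbours of $v$ in $W_{X,1}$. Let $F'$ contain, for every cluster, its arcs at its parent nodes. The terms of the second kind then sum to $O(1/\rho)(T_{F'}+\Sigma)$. Directing these arcs towards the parents shows that $F'$ is $3J$-sparse.

Altogether,
$$T\le P_1\Bigl(\sum_{i=1}^5R_i+T_B+T_{F\cup F'}\Bigr),\tag{5}$$
where $P_1$ is polylog and does not depend on $\varepsilon$. We choose $\varepsilon:=1/(4P_1)$, so that $P_1T_B\le T/4$.

*Three patterns for the rest.* The graph $F\cup F'$ is polylog-sparse. Lemma 4 gives three forests with $T_{F\cup F'}\le P_2\sum_iT_{H_i}$, where $P_2$ is polylog. Apply Lemma 7 to each of them with accuracy $1/(12P_1P_2)$. Substituting in (5), we obtain
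$$T\le P_1\sum_{i=1}^5R_i+P_1P_2\sum_{i=6}^8R_i+\frac T2.$$
This proves the inequality. All constructions take randomized polynomial time. ∎

## 4. Gas Flows with Many Stages

Theorem 1 lets us repair any small error in the balances with a few extra stages. This leads to much sharper bounds.

**Theorem 8.** *There is a polylog number $k_0$ such that the following hold for all $k\ge k_0$ and all $b$.*

*(a) $\lambda_k(b)\ge\bigl(1-\sqrt{k_0/k}\bigr)\lambda_\infty(b)$.*

*(b) $\lambda_k(b)\ge\lambda_{\rm cut}(b)/(10\lceil\log_2n\rceil)$.*

*(c) A feasible $k$-stage gas flow with throughput at least $\lambda_\infty(b)/17$ can be computed in randomized polynomial time.*

**Lemma 9.** *If a random feasible stationary gas flow has expected balance $\lambda b$ with $\lambda\geq0$, then $\lambda_k(b)\ge(1-\mathrm{polylog}/\sqrt k)\lambda$.*

*Proof.* Take $k'\le k$ independent samples. By Hoeffding's inequality, with high probability their total flow on every arc $a$ is within $O(c_a\sqrt{k\log n})$ of its expectation. Their balance thus differs from $k'\lambda b$ by a vector of norm $O(\sqrt{k\log n})$. By Theorem 1, a further $k-k'=\mathrm{polylog}\cdot\sqrt k$ stages supply this difference exactly. If this number exceeds $k$, there is nothing to prove. ∎

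We obtain the random flow from a semidefinite program. Let $\mathcal K$ be the set of matrices of the form
$$M_{uv}=\tfrac12\bigl(\langle p_u,q_v\rangle-\langle p_v,q_u\rangle\bigr),\qquad\|p_v\|_2,\|q_v\|_2\le1.$$
This set is compact, convex, and symmetric about the origin. Let $\lambda_{\rm sdp}(b)$ be the largest $\lambda$ such that, for some $M\in\mathcal K$, the flow $x_{uv}=c_{uv}M_{uv}$ has balance $\lambda b$.

**Lemma 10.** *For every $\pi\in[0,1]^V$, the matrix $(f(\pi_u-\pi_v))_{u,v}$ lies in $1.68\,\mathcal K$. Conversely, given $M\in\mathcal K$, one can efficiently sample $\pi\in[0,1]^V$ with $\mathbb Ef(\pi_u-\pi_v)=\kappa M_{uv}$, where $\kappa>0.102$ is an absolute constant.*

*Proof.* Reflect $f|_{[-1,1]}$ about $\pm1$ to obtain a continuous function of period 4. Its Fourier series is $\sum_{j\text{ odd}}a_j\sin(j\pi\sigma/2)$. Integration by parts gives
$$a_j=\frac4{\pi j^{3/2}}\int_0^{\sqrt j}\cos\frac{\pi s^2}2\,ds.$$
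This Fresnel integral has absolute value below $0.78$, and $\sum_{j\text{ odd}}j^{-3/2}<1.69$. Hence $\sum_j|a_j|<1.68$. Every matrix $(\sin(\theta_u-\theta_v))_{u,v}$ lies in $\mathcal K$: take $p_v=(\sin\theta_v,\cos\theta_v)$ and $q_v=(\cos\theta_v,-\sin\theta_v)$. The first claim follows.

For the converse we use Krivine's rounding [11], in the algorithmic form of Alon and Naor [12]. It samples signs $\xi_v,\zeta_v\in\{\pm1\}$ with
$$\mathbb E\,\xi_u\zeta_v=\tfrac2\pi\ln(1+\sqrt2)\,\langle p_u,q_v\rangle.$$
Number the pairs $(1,1),(-1,1),(-1,-1),(1,-1)$ by $0,1,2,3$, and let $j_v$ be the number of $(\xi_v,\zeta_v)$. Choose $r\in\{0,1,2,3\}$ uniformly, and set
$$\pi_v:=1-\tfrac13\bigl((j_v+r)\bmod4\bigr).$$
This is a four-phase version of the pump in [1]. If $j_v\equiv j_u+1\pmod 4$, then $\pi_u-\pi_v$ equals $1/3$ for three values of $r$ and $-1$ for the fourth. If $j_v-j_u$ is even, the four flows cancel. In all cases,
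$$\mathbb E_r\,f(\pi_u-\pi_v)=\frac{\sqrt3-1}4\cdot\frac{\xi_u\zeta_v-\xi_v\zeta_u}2.$$
Thus $\kappa=(\sqrt3-1)\ln(1+\sqrt2)/(2\pi)>0.102$. ∎

The logarithm in the next lemma and in Example 12 is that of triangular truncation [13]. Charikar, Makarychev, and Makarychev [14] use the same phenomenon for acyclic subgraphs.

**Lemma 11.** $\lambda_{\rm sdp}(b)\ge\lambda_{\rm cut}(b)/\lceil\log_2n\rceil$.

*Proof.* Let $r:=\lceil\log_2n\rceil$. By (1) and separation, it suffices to find, for each $y$, a matrix $M\in\mathcal K$ with $\sum_{uv\in A}c_{uv}(y_u-y_v)M_{uv}=T(y)/r$.

Number the nodes in order of increasing $y$, using $r$ bits. For $i=1,\dots,r$, let $q_v$ be the standard unit vector indexed by the first $i-1$ bits of $v$. Let $p_v:=q_v$ if bit $i$ of $v$ is one, and $p_v:=-q_v$ otherwise. The resulting matrix $M^i\in\mathcal K$ has entry $\operatorname{sgn}(u-v)$ if $u$ and $v$ first differ in bit $i$, and zero otherwise. Take $M:=\frac1r\sum_iM^i$. ∎

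*Proof of Theorem 8.* For (a), apply Lemma 9 to a uniformly random stage of a flow whose throughput approaches $\lambda_\infty$. For (b) and (c), solve the semidefinite program and apply Lemmas 10 and 9. For a large enough polylog $k_0$, this produces throughput at least $\lambda_{\rm sdp}/10$. Lemma 11 gives (b). Since $\lambda_\infty\le1.68\,\lambda_{\rm sdp}$ by Lemma 10, we also get (c). ∎

## 5. An Example with a Logarithmic Gap

No number of stages removes the logarithm from Theorem 8(b).

**Example 12.** Take nodes $s=0,1,\dots,m,m+1=t$. For each $d=1,\dots,m$ and $i=1-d,\dots,m$, add an arc of capacity $d^{-2}$ from $\max\{i,0\}$ to $\min\{i+d,m+1\}$. Every inner node has one incoming and one outgoing arc for each $d$. Saturating all arcs therefore gives an $s$-$t$-flow, and
$$\lambda_{\rm cut}=\sum_{d=1}^m\frac1d>\ln m.$$

Let $x$ be the average of the stages of a feasible gas $s$-$t$-flow with throughput $\lambda$. Summing over the cuts $\{0,\dots,i\}$ gives $(m+1)\lambda=\sum_{(i,j)}(j-i)x_{ij}$. The arcs at $s$ contribute at most 1 for each $d$, and so do the arcs at $t$. By Lemma 10, the other arcs contribute
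$$\frac{1.68}2\sum_{\substack{1\le i,j\le m\\ i\ne j}}\frac{\langle p_i,q_j\rangle}{j-i}\le0.84\,\pi m$$
for some vectors of length at most one. The bound is Hilbert's inequality, which states that the matrix with off-diagonal entries $1/(j-i)$ has norm at most $\pi$. Hence $\lambda_\infty<5$.

## 6. Complexity Results

Maximum gas $s$-$t$-flows with one or two stages can be computed efficiently [1]. We show that this fails for every larger number of stages. In particular, the constant in Theorem 8(c) cannot be brought arbitrarily close to one.

**Theorem 13.** *There is a constant $\varepsilon_0>0$ such that, for every $k\ge3$, it is NP-hard to approximate the value of a maximum $k$-stage gas $s$-$t$-flow within a factor of $1+\varepsilon_0$. The same networks are hard for all $k\ge3$, and their capacity ratio is polynomially bounded.*

The reduction uses two gadgets.

### 6.1. Wires

A *wire* is a path that can move gas in either direction, whatever the potentials at its ends.

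**Lemma 14.** *For every $0<\eta<1/2$ there are $\ell\in\mathbb N$ and $x_0>0$ with the following property. Let $k\ge3$, and hold the ends of a path of $3\ell$ unit-capacity arcs at constant potentials $p,p'\in[\eta,1-\eta]$. For every $|x|\le x_0$, some feasible $k$-stage gas flow has average flow $x$ on every arc.*

*Proof.* Choose a rational $\alpha>0$ with $32\alpha^2\le\eta$. Set $x_0:=\alpha/8$ and $\ell:=\lceil16/\alpha^2\rceil$. Split the stages into three groups with shares $\rho_i\ge1/5$, for $i\in\mathbb Z_3$. In group $i$, the arcs with numbers congruent to $i,i+1,i+2$ modulo 3 carry
$$\frac{x-h_{i-1}}{\rho_i},\qquad\frac{\alpha+h_i}{\rho_i},\qquad-\frac\alpha{\rho_i},$$
respectively, where $h\in[-\alpha/8,\alpha/8]^3$. The average flow on every arc is $x$. The potential drops by $(p-p')/\ell$ over each period of three arcs if, for all $i$,
$$h_i=\sqrt{\alpha^2+\rho_i^2(p-p')/\ell-(x-h_{i-1})|x-h_{i-1}|}-\alpha.$$
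The radicand is within $\alpha^2/8$ of $\alpha^2$. The right-hand side therefore maps $[-\alpha/8,\alpha/8]^3$ continuously into itself, and Brouwer's theorem gives a solution.

The potential of every third node lies between $p$ and $p'$. Every other node is adjacent to such a node, and each arc has a potential difference of at most $(45\alpha/8)^2\le\eta$. All stages are thus feasible. ∎

### 6.2. A gadget with two states

For $y,z\in[0,1]$, let
$$\psi(y,z):=2f(1-y)+f(y-z)+2f(z).$$
We call $(0,1)$ and $(5/9,4/9)$ the two *states*. At both, $\psi=3$.

**Lemma 15.** *Let $g:=3-\psi(y,z)$. Then $g\ge0$, and $(y,z)$ is within distance $O(\sqrt g)$ of a state.*

*Proof.* If $y\ge z$, then $\xi:=(\sqrt{1-y},\sqrt{y-z},\sqrt z)$ is a unit vector, and $g=\frac32\|\xi-\frac13(2,1,2)\|_2^2$. This proves the claim with the second state.

If $y<z$, let $r:=\sqrt{z-y}$. Concavity of the square root, followed by convexity in $r$, gives
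$$\psi\le\sqrt{8(1+r^2)}-r\le(1-r)\sqrt8+3r.$$
Hence $g\ge(3-\sqrt8)(1-r)$, and $y+(1-z)=1-r^2=O(g)$. Since $g$ is bounded, this proves the claim with the first state. ∎

For two states $(y_i,z_i)$ and $(y_j,z_j)$, direct evaluation gives
$$f(z_j-y_i)+\tfrac12f(y_i-z_i)+\tfrac12f(y_j-z_j)=\begin{cases}1/3&\text{if the states differ,}\\0&\text{otherwise.}\end{cases}\tag{6}$$
The first term is $2/3$ for different states, and $1$ or $-1/3$ for equal states. All arguments of $f$ in (6) have absolute value at least $1/9$. Moving the potentials away from the states by a distance $d$ therefore changes the left-hand side by $O(d)$.

### 6.3. Reduction from Max-Cut

There is a constant $\gamma>0$ for which the following problem is NP-hard [15]. Given a graph with $N$ vertices and maximum degree three, and a number $\mu_0$ not exceeding its number of edges, decide whether its maximum cut $\mu$ satisfies $\mu\ge\mu_0$ or $\mu\le\mu_0-\gamma N$.

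*Proof of Theorem 13.* Colour the graph properly with colours $1,\dots,4$. Replace it by 48 disjoint copies, two for each permutation of the colours, and scale $N,\mu,\mu_0$ accordingly. Let $0<\theta\le1$ be a small rational constant.

*The main arcs.* The network has levels $0,\dots,9$, with $s$ on level 0 and $t$ on level 9. A vertex $i$ of colour $r$ gets a node $u_i$ on level $2r-1$ and a node $v_i$ on level $2r$. We add the following arcs with weights $w_a$:

- $(s,u_i)$ and $(v_i,t)$, with weight 2;
- $(u_i,v_i)$, with weight $1+\theta\deg(i)/2$;
- $(v_j,u_i)$, with weight $\theta$, for each edge $ij$ in which $j$ has the smaller colour.

Each arc ascends at least one level. Its capacity is its weight divided by the number of levels it ascends. The flows on these arcs across the nine level boundaries therefore add up to
$$\Psi(\pi):=\sum_{a=(u,v)}w_af(\pi_u-\pi_v).$$

Suppose that $\pi_s=1$, $\pi_t=0$, and every pair $(\pi_{u_i},\pi_{v_i})$ is a state. By (6), $\Psi$ equals $3N$ plus $\theta/3$ times the size of the cut defined by the states.

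To bound $\Psi$ for arbitrary $\pi$, we may assume $\pi_s=1$ and $\pi_t=0$ by monotonicity. Round each pair to a state by Lemma 15, and let $g_i$ be its deficit. Then
$$\Psi(\pi)\le3N+\frac{\theta\mu}3+\sum_i\bigl(O(\theta\sqrt{g_i})-g_i\bigr)\le3N+\frac{\theta\mu}3+C\theta^2N\tag{7}$$
for an absolute constant $C$. Fix $\theta\le\gamma/(6C)$.

*Balancing the levels.* Take a maximum cut of the original graph. For each colour permutation, assign states according to this cut in one copy and according to its complement in the other. Each original vertex then occurs equally often with each colour and state. Each original edge occurs equally often between each pair of colours. Its arcs carry, on average, $2/3$ of their capacity if the edge is cut, and $1/3$ otherwise.

The flow across boundary $j$ is thus $X_j(\mu)$, for an explicit nondecreasing affine function $X_j$. We have $\sum_jX_j(\mu)=3N+\theta\mu/3$. Moreover, $|X_j|\le\sum_aw_a\le8N$ at both $\mu$ and $\mu_0$.

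Let $Q:=10N$. For $j=1,\dots,9$, add a *balancing arc* of capacity $Q-X_j(\mu_0)$ from a new node on level $j-1$ to a new node on level $j$. On each level, choose a root, namely $s$ on level 0 and $t$ on level 9. Join it to every other node of that level by a wire from Lemma 14, for a small constant $\eta$, with arc capacities $18N/x_0$. The inner nodes of a wire belong to the same level. This completes the network, which does not depend on $k$.

*Small cuts.* Suppose that $\mu\le\mu_0-\gamma N$. An $s$-$t$-flow with throughput $\lambda$ sends on average $\lambda$ across each boundary, and wires cross no boundary. By (7),
$$9\lambda\le9Q-\frac{\theta(\mu_0-\mu)}3+C\theta^2N\le9Q-\frac{\theta\gamma N}6.$$
Hence $\lambda_k\le(1-\theta\gamma/540)Q$ for every $k$.

*Large cuts.* Suppose that $\mu\ge\mu_0$. Use the states above in every stage. Choose the potentials at the ends of balancing arc $j$ so that it carries $Q-X_j(\mu)$, which is positive and at most its capacity. Every boundary now carries $Q$.

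Map all potentials affinely into $[\eta,1-\eta]$. This multiplies all flows by $\sqrt{1-2\eta}$. Each node has an imbalance of at most $18N$ per stage, and its wire moves this imbalance to the root of its level. On levels $1,\dots,8$ the imbalances sum to zero. The result is a feasible $k$-stage gas $s$-$t$-flow, so $\lambda_k\ge\sqrt{1-2\eta}\,Q$ for every $k\ge3$.

For a sufficiently small constant $\eta$, the two cases differ by a constant factor. ∎

**Remark 16.** All our schedules use the freedom of the model in [1] to buffer and borrow gas at nodes. They make no claim about transient models that forbid this.

**Remark 17.** We have not optimized the number 64 or the polylogarithmic factors. Theorem 1 fails for two stages, and we do not know whether it holds for three. It also remains open whether the dependence on $U$ can be removed, and whether a constant number of stages always achieves a constant fraction of $\lambda_\infty$.
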